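# Skip Then Rewind: Multiagent Path Finding with Random Breakdowns

Claude

*Autonomous unpublished manuscript*

## Abstract

A schedule for Multiagent Path Finding is usually repaired by making agents wait. Fioravantes, Knop, Melissinos and Opler showed that $k$ malfunctions then cost at most $k$ turns, and asked what happens when malfunctions are random. We consider schedules of length $\ell$ for $n$ agents on an undirected graph, in which agents enter only empty vertices. An attempted move either succeeds, which has positive probability, or disables the agent for a random time. Attempts are independent, and the downtime exceeds $y$ with probability $O(y^{-\alpha})$.

For every $\alpha>8$, we give a protocol that completes every such schedule in $L\cdot\mathrm{polylog}\,L$ expected turns, where $L=\ell+(n\ell)^{1/\alpha}$. For power-law breakdowns, $\Omega(L)$ turns are needed even by agents on disjoint paths. The protocol runs on the vertices, exchanges messages only between neighbors, and lets agents move backwards. Waiting cannot match it: for power-law breakdowns there are trees with $L=\Theta(\ell)$ on which every protocol that only inserts waits needs $\Omega(\ell^{2-2/\alpha}/\log\ell)$ expected turns.

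In contrast, suppose that malfunctions last one turn and have probability $p\le 1/2$. For $\ell\gg\log n$, the worst-case relative overhead is then $\Theta(1/\log(1/p))$ on general graphs and $\Theta(p^{1/3})$ on square grids with obstacles. Waiting attains both bounds, and replanning cannot improve their order.

## 1 Introduction

In Multiagent Path Finding (MAPF), agents must travel through a graph to their targets without colliding. A schedule that achieves this is expensive to compute, and one stalled agent can invalidate it. Fioravantes, Knop, Melissinos and Opler [6] therefore study local protocols that keep the schedule and insert waits. Their Check Counter Before Moving protocol (CCBM) completes a schedule of length $\ell$ within $\ell+k$ turns, where $k$ is the total downtime of all agents. This is optimal against an adversary. They close by asking about random malfunctions.

Random malfunctions change the problem, because the total downtime grows with the fleet. If $n$ agents each make about $\ell$ moves, then $k$ is of order $n\ell$. Agents on disjoint paths do far better, since their breakdowns overlap in time. They need about $\ell$ turns plus the duration of the longest single breakdown. We ask whether an arbitrary schedule can be executed almost as fast as if its agents never met.

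The obstacle is that waiting is contagious. A postponed move postpones the next move at each of its two ends. A breakdown of $d$ turns can thus hold up $2^{\Omega(d)}$ agents, and one of them is likely to suffer the next long breakdown. Breakdowns that should have overlapped are then served one after another.

### 1.1 Our Results

Throughout, the graph is undirected and an agent may enter only a vertex that is empty at the start of the turn. Each attempted move causes an independent downtime $X$, where $X=0$ means success. Put $L=\ell+(n\ell)^{1/\alpha}$. If $X$ has a power-law tail of exponent $\alpha$, the second term is the order of the longest breakdown in $n\ell$ attempts.

We first show that waiting fails. For power-law tails with $\alpha>2$, there are trees with $L=\Theta(\ell)$ on which every protocol that only inserts waits needs $\Omega(\ell^{2-2/\alpha}/\log \ell)$ expected turns (Theorem 1). This includes centralized protocols that reorder the agents.

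Our main result is the Skip Then Rewind protocol. If $\Pr[X=0]>0$ and $\Pr[X>y]=O(y^{-\alpha})$ for some $\alpha>8$, it completes every schedule on every graph in $L\cdot\mathrm{polylog}\,L$ expected turns (Theorem 2). For power-law tails this is worst-case optimal up to the logarithmic factor. On the trees above, it replaces a makespan of more than $\ell^{7/4}$ by a nearly linear one. Like CCBM, it is run by the vertices and never solves a MAPF instance. Unlike CCBM, it needs messages between adjacent vertices, and more memory than a counter.

The protocol skips blocked moves instead of waiting for them, which sends some agents to wrong places. The key fact is that the damage is polynomial and can be undone. If moves are skipped at $q$ vertices during $T$ turns, the intended configuration can be restored in $2T$ turns with $O(qT^4)$ moves, whatever the graph and the number of agents (Lemma 2). Repairs break down too, and we repair them recursively.

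Finally, we consider malfunctions that last one turn and have probability $p\le1/2$. Here waiting is optimal in the worst case, up to a constant factor in the overhead. Apart from an additive $O(\log 2n)$, CCBM loses $O(\ell/\log(1/p))$ expected turns on general graphs and $O(p^{1/3}\ell)$ on square grids with obstacles. We prove matching lower bounds for all protocols, including those that replan from scratch (Theorem 3).

### 1.2 Related Work

Ma, Kumar and Koenig [12] introduced MAPF with delay probabilities, along with the rule that agents enter only empty vertices. Their minimal communication policies preserve the planned order of visits at each vertex, as does CCBM. A related control law is due to Čáp, Gregoire and Frazzoli [3]. Other work plans for a bounded number of delays [2], or recomputes waits and passing orders after a delay [5, 10]. The policies in [3, 5, 10, 12] only insert waits, so Theorem 1 applies to them. Zahrádka et al. [18] study experimentally when replanning pays off. Backup paths for crashes [15] and detours around blocked regions of a grid [14] rely on alternative routes, which we do not assume. We know of no earlier bound of the form $L\cdot\mathrm{polylog}\,L$ for arbitrary schedules under polynomial tails.

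An execution with a fixed order of visits is a last-passage percolation problem. The effect of tails and topology on such systems has been studied for synchronized processors [4], fork-join networks [17, 19] and lattice animals [13]. The upper bounds in Theorem 3 are standard path counting of this kind. Theorem 1 applies the known accumulation of heavy-tailed delays to an instance in which the order is forced. In these models the dependencies are fixed. The new parts of our work, Theorem 2 and the lower bounds in Theorem 3, concern protocols that may change them.

Several ingredients have relatives elsewhere. Optimistic execution with rollback appears in Time Warp [8] and in interactive coding [16]. Recursion over time scales is familiar from fault-tolerant computation [1, 7]. Clearing the way for an agent and then undoing the clearing moves is classical in pebble motion [9, 11]. A full rollback would be of no use here, because it suffers as many breakdowns as the run it undoes. Lemma 2 provides a rollback that is both parallel and sparse.

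## 2 Preliminaries

Let $G$ be a finite undirected graph. A *configuration* places $n$ distinguishable agents on distinct vertices. The *content* of a vertex is its agent, or "empty". In one *turn*, some agents move to distinct adjacent vertices that are empty at the start of the turn. The edges used in a turn therefore form a matching. A *schedule* $\sigma$ of length $\ell\geq1$ is a sequence of $\ell$ turns that takes all agents from their sources to their targets. Logarithms are to base 2.

Let $X$ be a random variable on $\{0,1,2,\dots\}$ with $p=\Pr[X>0]<1$. Every agent is *up* or *down*, and initially all are up. In each turn, a *protocol* orders some agents that are up to move, subject to the rule above. Each order draws an independent copy of $X$. If $X=0$, the agent moves. Otherwise it stays in place and is down for $X$ turns, counting the current one. The protocol sees which agents are down, but not for how long they will remain so. The *makespan* is the number of turns until all agents are at their targets simultaneously.

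We say that $X$ is a *power law of exponent $\alpha$* if $\Pr[X>y]=\Theta(y^{-\alpha})$. The maximum of $N$ independent copies is then $\Omega(N^{1/\alpha})$ with constant probability. We speak of *unit malfunctions* if $X\in\{0,1\}$.

A *waiting protocol* moves each agent along exactly the walk that $\sigma$ assigns to it, and chooses only the timing. This covers the delay operations of [6]. A *local protocol* is run by the vertices in synchronous turns. A vertex initially knows $\ell$, the parameters of $X$, and the moves of $\sigma$ at itself. It sees whether it is occupied and whether its occupant is down. In each turn it may give an order to its occupant and send $O(1)$ bits to each neighbor. Our lower bounds do not assume locality.

The schedules in [6] also allow an agent to follow another one into a vertex that is just being vacated. We exclude this, as in [12], because the leader's move may fail. A turn that advances open chains of at most $q$ agents can be split into $q$ of our turns. Some restriction of this kind is necessary.

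**Example 1 (Long chains).** Place $n$ agents on a cycle with $n+1$ vertices, and ask each to advance $\ell=\lfloor n/2\rfloor$ steps. If following is allowed, this takes $\ell$ turns. Under unit malfunctions, however, the moving chain ends at the first agent that malfunctions. Only $O(1/p)$ agents move per turn in expectation, so every protocol needs $\Omega(p\ell^2)$ turns.

## 3 Waiting Only

All our lower bounds on interacting agents use one construction.

**Weaves.** Let $H$ be a tree with color classes $S$ and $D$, and let $F_1,\dots,F_M$ be matchings in $H$. We call their indices *rounds*. To obtain $G$, attach to each vertex $h$ of $H$ a path $h=h^0,h^1,\dots,h^M$, its *lane*. For each round $m$ and each edge $uv\in F_m$ with $u\in S$, create an agent with source $u^m$ and target $v^{M+1-m}$. It is the *round-$m$ agent* of both $u$ and $v$.

In the schedule $\sigma$, this agent waits for $m-1$ turns and then walks to its target without stopping. It traverses $uv$ in turn $2m$. Successive agents enter any given vertex at least two turns apart, and each leaves it before the next one enters. So $\sigma$ is a schedule of length $\ell=2M+1$.

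A vertex of $H$ is *full* if every $F_m$ covers it. A path $P$ in $H$ is *good* if:

- all its vertices are full;
- each of its edges belongs to at least one of any three consecutive matchings;
- each of its edges has an end that is an inner vertex of $P$ and has degree 2 in $H$.

A *weave with parameters $(N,r)$* is such an instance, together with a root $o$ and $N$ *terminals* in $S$. Each terminal must be joined to $o$ by a good path with at most $r$ vertices.

**Example 2 (The branching weave).** Take the tree with root $o$ whose inner vertices have degree 3 and whose leaves have depth $k+1\ge2$. Color its edges properly with $0,1,2$. Replace each edge $ad$ of color $i$ by a path $abcd$. Put $ab$ and $cd$ in $F_m$ if $m\equiv i\pmod 3$, and put $bc$ in $F_m$ otherwise. All vertices except the leaves are full. The terminals are the original vertices of depth $k$, and $S$ is their color class. Thus $N=3\cdot2^{k-1}$, $r=3k+1$ and $n=\Theta(NM)$. The graph $G$ is a tree of maximum degree 4.

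**Example 3 (The comb).** Let $H$ be a path $h_0,\dots,h_{r+1}$ with $r\ge3$. Let $F_m$ consist of the edges $h_ih_{i+1}$ with $i\equiv m\pmod 2$. Take $o=h_1$, and take as terminals the $h_i$ with odd $3\le i\le r$. Then $N\ge r/4$. Draw $H$ vertically, with lanes pointing alternately left and right. This exhibits $G$ as an induced subgraph of the square grid.

**Lags.** Consider a finite execution of any protocol on a weave, and let its makespan be $\ell+\Lambda$. A *crossing* is a move along an edge of $H$. For a full vertex $h$ and a round $m$, let $t_h(m)$ be the turn of the *first* crossing of the round-$m$ agent of $h$ if $h\in S$, and of its *last* crossing if $h\in D$. The *lag* is
$$\lambda_h(m)=t_h(m)-2m.$$
We extend both functions by setting $\lambda_h(m)=0$ for $m\le0$ and $\lambda_h(m)=\Lambda$ for $m>M$. A crossing along an edge incident with $h$ is *extra at $h$* if its turn is not one of the $t_h(m)$.

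For an agent $a$ that starts in the lane of $u$, let $X_{a,j}$ be the draw of the first order it receives after first standing on $u^j$. These are distinct draws, each designated before it is made, so they are independent copies of $X$.

**Lemma 1.** *Let $h$ be full.*

1. *The function $\lambda_h$ is nondecreasing. For $m<m'$, at most $\lambda_h(m')-\lambda_h(m)$ crossings between turns $t_h(m)$ and $t_h(m')$ are extra at $h$.*
2. *If $h\in S$, $1\le m<m+i\le M$, and $a$ is the round-$(m+i)$ agent of $h$, then $\lambda_h(m+i)\ge\lambda_h(m)+\sum_{j=0}^{i-1}X_{a,j}$.*

*Proof.* A turn contains at most one move at $h$. So for the first part, it suffices to find, for each $0\le m\le M$, a turn strictly between $t_h(m)$ and $t_h(m+1)$ with no crossing at $h$. For $m=0$ we take the first turn, and for $m=M$ the last one. This works because no source or target lies on $H$.

For the other values of $m$, note that agents cannot pass each other in a lane. If $h\in S$, the round-$(m+1)$ agent must move from $h^1$ to $h^0$ after turn $t_h(m)$ and before turn $t_h(m+1)$. If $h\in D$, the round-$m$ agent has the deeper target, so it enters the lane for good before the round-$(m+1)$ agent does. In between, it must move from $h^0$ to $h^1$.

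For the second part, the round-$(m+1)$ agent reaches $h^0$ no earlier than turn $t_h(m)+1$. Each later agent first reaches $h^j$ strictly after its predecessor has reached $h^{j-1}$. By induction, $a$ reaches $h^{i-1}$ no earlier than turn $t_h(m)+i$. From there it needs at least $i+\sum_{j<i}X_{a,j}$ turns to cross. ∎

In particular $\Lambda\geq0$, so $\sigma$ is an optimal schedule.

**Theorem 1.** *Let $X$ be a power law of exponent $\alpha>2$. For all large odd $\ell$, there is a schedule of length $\ell$ on a tree of maximum degree 4, with $(n\ell)^{1/\alpha}=\Theta(\ell)$, on which every waiting protocol has expected makespan $\Omega(\ell^{2-2/\alpha}/\log\ell)$.*

*Proof.* Take the branching weave with $N=\Theta(M^{\alpha-2})$. Then $n\ell=\Theta(\ell^\alpha)$ and $r=O(\log\ell)$.

Under a waiting protocol every agent crosses exactly once. Hence $\lambda_u(m)=\lambda_v(m)$ whenever $uv\in F_m$ joins two full vertices. By monotonicity, $\lambda_{h'}(m+3)\geq\lambda_h(m)$ for consecutive vertices $h,h'$ of a good path.

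Let $0\le m\le M-6r-1$. Let $u$ be a terminal, and let $a$ be its agent in round $m+3r+1$. Going from $o$ to $u$ and back, and using Lemma 1(2) in between, we get
$$\lambda_o(m+6r+1)\ \ge\ \lambda_u(m+3r+1)\ \ge\ \lambda_u(m+3r)+X_{a,0}\ \ge\ \lambda_o(m)+X_{a,0}.$$
So in every $6r+1$ rounds, $\lambda_o$ grows by at least the maximum of $N$ independent draws. It follows that $\mathbb E\Lambda=\Omega(MN^{1/\alpha}/r)$, which is the stated bound. ∎

## 4 Skip Then Rewind

### 4.1 Repairing Skipped Moves

We need a description of a schedule that still makes sense when agents are in the wrong places. A *circuit* $C$ is a sequence of matchings of $G$, called *layers*. Their edges are called *gates*. The *depth* of $C$ is its number of layers, $|C|$ is its number of gates, and $\operatorname{supp}C$ is the set of ends of its gates.

A gate exchanges the contents of its two ends, unless both are occupied, in which case it does nothing. Applied to any configuration, a layer is a legal turn, and applying it twice changes nothing. We write $C(x)$ for the result of applying $C$ to a configuration $x$. Circuits with disjoint supports commute and can be run in parallel.

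We call $C$ *reduced at $x$* if every gate moves an agent when $C$ is applied to $x$. Deleting the other gates does not change $C(x)$. The schedule $\sigma$ is a circuit of depth $\ell$ with at most $n\ell$ gates.

**Lemma 2.** *Let $C$ be a circuit of depth $T$ that is reduced at $x$, and let $Q$ be a set of vertices. Obtain $C'$ from $C$ by deleting some gates, each of which has an end in $Q$. Then there is a circuit $R$ of depth $2T$ such that*
$$R(C'(x))=C(x),\qquad \operatorname{supp}R\subseteq\operatorname{supp}C,\qquad |R|\le16T^4|Q|.$$

*Proof.* Let $x_t$ and $x'_t$ be the configurations after $t$ layers of $C$ and $C'$. Put a *token* on every vertex, and let each gate of $C$ exchange the tokens at its ends. Token positions always refer to $C$. A token is *heavy* if it starts on an agent, and *light* otherwise. Two tokens are *partners* if they meet at a gate of $C$. As $C$ is reduced, every gate involves one heavy and one light token. Define:

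- $Z_1$, the set of tokens involved in a deleted gate;
- $Z_2$, the set $Z_1$ together with all partners of its tokens;
- $Z_3$, the set $Z_2$ together with all *light* partners of its tokens.

At most $T|Q|$ gates are deleted, and a token has at most $T$ partners. So $|Z_1|\le2T|Q|$, $|Z_2|\le4T^2|Q|$ and $|Z_3|\le8T^3|Q|$.

Let $\Pi$ consist of the gates of $C$ that involve a token of $Z_3$. Let $\Pi'$ consist of those gates of $\Pi$ that remain in $C'$. The circuit $R$ applies the layers of $\Pi'$ in reverse order, and then those of $\Pi$ in their usual order. Its depth, support and size are as claimed. To compute its effect, we use two facts about the positions of tokens at time $t$.

**(a)** *The position of a token outside $Z_1$ is occupied in $x'_t$ if and only if the token is heavy.* Indeed, all gates of this token remain in $C'$, and a gate always exchanges the occupancy of its ends.

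**(b)** *The position of a token outside $Z_2$ has the same content in $x_t$ and $x'_t$.* Indeed, (a) applies to this token and to all its partners. So each of its gates has exactly one occupied end in the run of $C'$, and the content travels with the token in both runs.

Call a gate *mixed* if exactly one of its tokens lies in $Z_3$. That token is not in $Z_1$, or its partner would be in $Z_2$. It is not heavy either, or it would be in $Z_2$ and its partner in $Z_3$. Hence a mixed gate is not deleted, and by (a) the position of its $Z_3$-token is empty throughout both runs.

Let $V_t$ be the set of positions of $Z_3$ at time $t$. There is a bijection $\pi_t$ from the complement of $V_{t-1}$ to the complement of $V_t$. It maps across each mixed gate of layer $t$ and fixes all other vertices.

Consider the first half of $R$, started from $x'_T$. Suppose that the current configuration agrees with $x'_t$ on $V_t$, and apply layer $t$ of $\Pi'$.

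- A gate of this layer with both tokens in $Z_3$ has both ends in $V_t$. It undoes what it did in $C'$.
- A deleted gate has both ends in $V_{t-1}\cap V_t$, and nothing happens there in either $C'$ or $\Pi'$.
- At a mixed gate, the end in $V_t$ is empty. So the gate exchanges the two contents, whatever the other end holds, and the end in $V_{t-1}$ becomes empty.

Thus the new configuration agrees with $x'_{t-1}$ on $V_{t-1}$, and the remaining contents have been moved by $\pi_t^{-1}$.

After the first half, the configuration therefore agrees with $x'_0=x_0$ on $V_0$. The same argument applies to the second half. After layer $t$ of $\Pi$, the configuration agrees with $x_t$ on $V_t$, and this layer has moved the remaining contents by $\pi_t$. The bijections from the two halves cancel. So the final configuration agrees with $x_T$ on $V_T$ and with $x'_T$ elsewhere. By (b), it equals $x_T$. ∎

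### 4.2 The Protocol

Assume that $\Pr[X>y]\le\mu y^{-\alpha}$ for all $y\ge1$, where $\alpha=8+4\varepsilon$ and $\varepsilon>0$.

**Sketch.** A *sweep* attempts to run a circuit. It never waits long for an agent, and it returns a *patch*, that is, a circuit that would complete the job. Patches are sparse, so a further sweep over the patch meets fewer breakdowns and leaves a smaller patch. Repeating this gives a *series*.

A long sweep cuts its circuit into shorter blocks and handles each block by a series. If a block leaves a patch, the support of that patch is put in quarantine, and all later gates there are skipped. The patches of different blocks then have disjoint supports and can be run in parallel. What remains to be repaired is a set of skipped gates, to which Lemma 2 applies.

**Constants.** Put
$$\beta=\frac{4+2\varepsilon}{4+3\varepsilon},\qquad \gamma=\frac{1+\beta}{2},\qquad K=\lceil\alpha/\varepsilon\rceil,$$
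and fix an integer $c$ with $\gamma^c\le1/(8\cdot3^K)$. Choose an integer $T_-\ge2$ such that all $T\ge T_-$ satisfy
$$T^{-\varepsilon}\le\tfrac12,\qquad \log^cT\ge\frac1{1-p},\qquad 16\mu T^{4-\alpha}\log^{c+1}T\le T^{-4-3\varepsilon}.\tag{1}$$
Choose $T_+\ge T_-$ such that all $T>T_+$, with $B=\lceil T^\beta\rceil$, satisfy
$$B\ge T_-,\qquad 3^KB\le T^\gamma,\qquad T^\varepsilon\ge115.\tag{2}$$
Let $Y$ be the total downtime of an agent that retries one move until it succeeds. Since $Y$ is almost surely finite, we can choose an integer $w\ge20$ with
$$16T_+^4\Pr[Y\ge w]\le T_+^{-\varepsilon}.\tag{3}$$

**The Skip Then Rewind protocol.** There are two procedures. Both receive an integer $T\ge T_-$ and a circuit $C$ of depth at most $T$, which is padded to depth $T$ with empty layers.

$\mathrm{Series}(C,T,k)$. Put $C_0=C$ and $T_i=3^iT$. For $0\le i<k$, compute $C_{i+1}=\mathrm{Sweep}(C_i,T_i)$ and then idle for $T_{i+1}$ turns. Return $C_k$.

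$\mathrm{Sweep}(C,T)$ has the following steps.

1. Reduce $C$ at the current configuration. Let $Q$ be the set of vertices in $\operatorname{supp}C$ whose occupant is down.
2. If $T\le T_+$, process the layers in order, spending $w$ turns on each.
   - Delete the gates of the layer that have an end in $Q$.
   - At each remaining gate with exactly one occupied end, order the agent across whenever it is up, until it succeeds.
   - If it has not succeeded after $w$ turns, delete the gate and add the agent's vertex to $Q$.
3. If $T>T_+$, cut $C$ into consecutive blocks of $B=\lceil T^\beta\rceil$ layers, the last possibly shorter. Process them in order.
   - Delete the gates of block $j$ that have an end in $Q$, and call the result $C'_j$.
   - Compute $R_j=\mathrm{Series}(C'_j,B,K)$.
   - Add to $Q$ the support of $R_j$ and all vertices of $\operatorname{supp}C$ whose occupant is down.
4. Let $C'$ be what is left of $C$, and let $R_0$ be the circuit that Lemma 2 gives for $C$, $C'$ and $Q$. Return the circuit $R$ that first runs $R_1,R_2,\dots$ in parallel, if there are any, and then runs $R_0$.

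The protocol is $\mathrm{Series}(\sigma,\max\{\ell,T_-\},\infty)$. By (2), the recursion inside a sweep terminates.

**Local implementation.** Each vertex stores its own gates in the circuits currently in use, and knows whether it belongs to $Q$. Reducing $C$ takes $T$ turns, in which occupancy bits are passed through the layers. This also identifies the heavy tokens.

Each of the sets $Z_1,Z_2,Z_3$ is computed in $2T$ turns. A forward pass collects one flag per token, and a backward pass reports it to both ends of each gate of that token. Deleting gates takes one exchange between neighbors per block, or two per layer in step 2.

Apart from its recursive calls and its attempts to move, a sweep thus needs at most $20T$ turns of communication. The duration of every call depends only on its numerical parameters. Hence all vertices follow the same timetable without further coordination, and the protocol is local.

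**Theorem 2.** *For every $\alpha>8$ there is a constant $c'$ with the following property. Suppose that $\Pr[X=0]>0$ and $\Pr[X>y]=O(y^{-\alpha})$. Then Skip Then Rewind completes every schedule of length $\ell$ for $n$ agents, on every undirected graph, with expected makespan*
$$O\big(L\log^{c'}L\big),\qquad L=\ell+(n\ell)^{1/\alpha}.$$
*The hidden constant depends only on $X$ and $\alpha$. If $X$ is a power law of exponent $\alpha$, then for all $n$ and $\ell$ there is an instance on which every protocol has expected makespan $\Omega(L)$.*

*Proof.* Call an integer $T\ge T_-$ *safe* if every call $\mathrm{Sweep}(C,T)$ has the four properties below, conditionally on any history before the call. Here $x$ is the configuration at the start, $f$ is the number of agents on $\operatorname{supp}C$ that are down at the start, and $R$ is the returned patch.

- **(S1)** Agents are ordered only along gates of $C$. The patch has depth at most $3T$, satisfies $\operatorname{supp}R\subseteq\operatorname{supp}C$, and takes the final configuration to $C(x)$.
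- **(S2)** The call lasts at most $2wT\log^cT$ turns.
- **(S3)** The expected number of orders is at most $|C|\log^cT$.
- **(S4)** $\mathbb E|R|\le T^{-\varepsilon}|C|+16T^4f$.

In (S1), a gate is regarded as an edge of $G$, regardless of its layer.

**Claim 1.** *Suppose that $T_0,\dots,T_{k-1}$ are safe, and that $\mathrm{Series}(C,T,k)$ starts in configuration $x$ with no agent on $\operatorname{supp}C$ down. Let $f_i$ be the number of agents on $\operatorname{supp}C$ that are down after $i$ sweeps and their idle periods. For $i\le k$, the circuit $C_i$ has depth at most $T_i$ and takes the configuration at that moment to $C(x)$. Moreover,*
$$\mathbb E|C_i|\le|C|,\qquad \mathbb Ef_i\le\mu T_i^{-\alpha}\log^{c+1}T_i\cdot|C|.\tag{4}$$
*If $k\ge K$, then also*
$$\mathbb E|C_K|\le3T^{-4-3\varepsilon}|C|,\qquad \mathbb Ef_K\le T^{-4-3\varepsilon}|C|.\tag{5}$$

*Proof of the claim.* The statement about $C_i$ follows from (S1). We prove (4) by induction on $i$.

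Suppose that $\mathbb E|C_h|\le|C|$ for all $h\le i$. By (S3), the first $i$ sweeps give at most $i|C|\log^cT_i\le|C|\log^{c+1}T_i$ orders in expectation. An agent counted by $f_i$ received one of these orders and is still down after $T_i$ idle turns. So its draw exceeded $T_i$. Each order has this outcome with conditional probability at most $\mu T_i^{-\alpha}$, which gives the bound on $\mathbb Ef_i$.

For $i<k$, we now obtain from (S4) and (1) that
$$\mathbb E|C_{i+1}|\le T^{-\varepsilon}\,\mathbb E|C_i|+T^{-4-3\varepsilon}|C|\le|C|.$$
This completes the induction. Unrolling the same recurrence gives
$$\mathbb E|C_K|\le\big(T^{-\varepsilon K}+2T^{-4-3\varepsilon}\big)|C|.$$
Since $\varepsilon K\ge\alpha$, the first bound in (5) follows. The second follows from (4) and (1). ◇

**Claim 2.** *Every $T\ge T_-$ is safe.*

*Proof of the claim.* We use induction on $T$. Note that before each layer in step 2, and before each block in step 3, every agent on $\operatorname{supp}C$ that is down stands on $Q$. Also, every gate deleted in these steps has an end in the final set $Q$.

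**Base case: $T\le T_+$.** The final configuration is $C'(x)$, so Lemma 2 gives (S1). The call lasts at most $wT+20T$ turns, which gives (S2). Each gate causes at most $1/(1-p)$ orders in expectation, which gives (S3) by (1). Each gate adds a vertex to $Q$ with probability at most $\Pr[Y\ge w]$. So $\mathbb E|Q|\le f+\Pr[Y\ge w]\,|C|$, and (S4) follows from Lemma 2 and (3).

**Induction step: $T>T_+$.** By (2), all sweeps called from step 3 have parameters between $T_-$ and $T^\gamma$, so they are safe. Hence Claim 1 applies to every block, conditionally on the history before that block.

Let $y_j$ be the configuration after block $j$, with $y_0=x$. Then $R_j(y_j)=C'_j(y_{j-1})$. The support of $R_j$ is added to $Q$. It is therefore disjoint from the supports of all later blocks and of their patches. Circuits with disjoint supports commute, so induction on $j$ gives
$$(R_1\circ\dots\circ R_j)(y_j)=(C'_j\circ\dots\circ C'_1)(x).$$
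Thus the parallel part of $R$ takes the final configuration to $C'(x)$, and $R_0$ takes it on to $C(x)$. The depth is at most $3^KB+2T\le3T$. The other assertions of (S1) are inherited from the recursive calls and from Lemma 2.

One series lasts at most
$$\sum_{i<K}\big(2w\,3^iB\log^c(T^\gamma)+3^{i+1}B\big)\le4w\,3^KB\,\gamma^c\log^cT$$
turns. There are at most $2T/B$ blocks. By the choice of $c$, the sweep lasts at most $wT\log^cT+20T$ turns, which proves (S2).

By (4) and the induction hypothesis, the expected number of orders is at most $K|C|\log^c(T^\gamma)\le|C|\log^cT$. This proves (S3).

Block $j$ adds to $Q$ at most $2|R_j|$ vertices for its patch, and one vertex for each agent that it leaves down. Summing (5) over the blocks gives
$$\mathbb E\sum_{j\ge1}|R_j|\le3B^{-4-3\varepsilon}|C|,\qquad \mathbb E|Q|\le f+7B^{-4-3\varepsilon}|C|.$$
We have $B^{4+3\varepsilon}\ge T^{4+2\varepsilon}$. By Lemma 2 and (2),
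$$\mathbb E|R|\le16T^4f+115\,T^4B^{-4-3\varepsilon}|C|\le16T^4f+T^{-\varepsilon}|C|.$$
This is (S4). ◇

We now analyze the outermost series, in which $|C_0|\le n\ell$. Once some $C_i$ has no gates, all agents are at their targets, and by (S1) they receive no further orders.

Fix $i\ge0$, and let $\mathcal A$ be the event that $f_i=\dots=f_{i+K-1}=0$. Each $f_h$ is determined before sweep $h$ begins. So $K$ applications of (S4), followed by (4), give
$$\mathbb E\big[|C_{i+K}|\,\mathbf 1_{\mathcal A}\big]\le T_i^{-\varepsilon K}\,\mathbb E|C_i|\le n\ell\,T_i^{-\alpha}.$$
The probability that $\mathcal A$ fails is at most $\sum_{h=i}^{i+K-1}\mathbb Ef_h$. Using (4) again, we get
$$\Pr\big[|C_{i+K}|>0\big]=O\big(n\ell\,T_i^{-\alpha}\log^{c+1}T_i\big).$$
Sweep $i+K$ and its idle period last $O(T_i\log^cT_i)$ turns. The first $K$ sweeps, with their idle periods, last $O(T_0\log^cT_0)$ turns. Since $T_0=O(L)$ and the $T_i$ grow geometrically, the expected makespan is
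$$O\Big(T_0\log^cT_0+\sum_{i\ge0}T_i\log^cT_i\cdot\min\big\{1,\,(L/T_i)^\alpha\log^{c+1}T_i\big\}\Big)=O\big(L\log^{2c+1}L\big).$$
We take $c'=2c+1$.

For the lower bound, place each agent at one end of its own path with $\ell$ edges, with its target at the other end. The makespan is at least $\ell$. For each agent and each vertex before its target, consider the first order given to that agent at that vertex. These orders make $n\ell$ independent draws, and the makespan is at least the largest of them. ∎

## 5 Short Malfunctions

We turn to unit malfunctions, the direct random counterpart of the model in [6]. Here we can determine the order of the overhead itself. In our setting, CCBM attempts a move of $\sigma$ in every turn after all earlier moves sharing a vertex with it have been completed, until the move succeeds.

**Theorem 3.** *Consider unit malfunctions with probability $0<p\le1/2$. All hidden constants below are absolute.*

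1. *CCBM has expected makespan at most $\ell+(4\ell+2\log n)/\log(1/p)$ on every graph. On subgraphs of the square grid, it has expected makespan $\ell+O(p^{1/3}\ell+\log 2n)$.*
2. *For all odd $\ell$ that are large in terms of $p$, there is a schedule of length $\ell$ on a tree of maximum degree 4 for which every protocol has expected makespan $\ell+\Omega(\ell/\log(1/p))$. There is also one on an induced subgraph of the square grid for which every protocol has expected makespan $\ell+\Omega(p^{1/3}\ell)$. In both, $n/\ell$ is bounded by a function of $p$.*

*Proof.* **Upper bounds.** Let $Y_e$ be the number of failed attempts at move $e$. These variables are independent, and $\Pr[Y_e\ge y]=p^y$. A *successor* of $e$ is the next move of $\sigma$ at one of the two ends of $e$. A *chain* is a sequence of moves, each a successor of the one before. The makespan is at most $\ell+\Gamma$, where $\Gamma$ is the largest sum of the $Y_e$ along a maximal chain.

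A maximal chain starts with the first move of some agent, so there are at most $n2^\ell$ of them. For $z=(1+p)/(2p)\ge p^{-1/2}$ we have $\mathbb Ez^{Y_e}=2$. Hence $\mathbb Ez^\Gamma\le n4^\ell$, and Jensen's inequality gives the first bound.

On the grid, put $r=\lceil p^{-1/3}\rceil$, so that $pr^3\le8$. Cut time into $k=\lceil\ell/r\rceil$ periods of $r$ turns, and cut the plane into $r\times r$ squares. Locate each move at the vertex it leaves. Consecutive moves of a chain are at distance at most 2. So within one period, a chain stays in the $5\times5$ array of squares around its square at the start of that period.

Consequently every maximal chain lies in one of at most $n25^k$ fixed sets, each with at most $25r^3k$ moves. As $\mathbb E(3/2)^{Y_e}\le1+2p$, we obtain $\mathbb E(3/2)^\Gamma\le n(25e^{400})^k$. Jensen's inequality gives the second bound.

**Lower bounds.** Consider any protocol on a weave with parameters $(N,r)$. The argument of Theorem 1 no longer applies. The protocol can park agents in wrong lanes and so prevent a lag from spreading. We show that the parking moves themselves must eventually be paid for at the root.

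**Claim 3.** *Let $P$ be a good path that starts at $o$ and has at most $r$ vertices. Suppose that $\lambda_h(m+1)>\lambda_h(m)$ for some $h\in P$. Then there are integers $m_1<m<m_2$ with*
$$\lambda_o(m_2)-\lambda_o(m_1)\ge\frac{m_2-m_1}{6r}.$$

*Proof of the claim.* Call an agent *direct* if it crosses exactly once. Call an integer $i$ *flat* if both of the following hold:

- $\lambda_g(i)=\lambda_g(i+2)$ for all $g\in P$;
- all agents of rounds $i,i+1,i+2$ whose edge lies on $P$ are direct.

If $i$ is flat, then all vertices of $P$ have the same lag at $i$. Indeed, if all three indices are rounds, every edge of $P$ is used in one of them by a direct agent, and the lags at its ends then agree. Otherwise, the lags agree by our convention outside $\{1,\dots,M\}$.

All $i\le-2$ and all $i>M$ are flat, while $m$ is not. Let $m_1<m<m_2$ be the nearest flat integers. Every vertex of $P$ gains the same lag $\Delta\ge1$ from $m_1$ to $m_2$. Hence at most $r\Delta$ integers $i\in[m_1,m_2)$ have $\lambda_g(i+1)>\lambda_g(i)$ for some $g\in P$.

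Now consider an agent that is not direct, whose round $i$ satisfies $m_1<i<m_2$, and whose edge $uv$ lies on $P$, with $u\in S$. Its first crossing enters a neighbor of $u$ in $D$, and it is not the agent's last crossing. Its last crossing leaves a neighbor of $v$ in $S$, and it is not the agent's first crossing.

Since $P$ is good, either both neighbors of $u$ in $H$ or both neighbors of $v$ in $H$ lie on $P$. So one of these two crossings is extra at a vertex of $P$. It takes place in turn $t_u(i)$ or $t_v(i)$. This lies between $t_o(m_1)$ and $t_o(m_2)$, and those two values are common to all vertices of $P$. By Lemma 1(1), there are at most $r\Delta$ such agents.

Every integer strictly between $m_1$ and $m_2$ fails to be flat. Because $m_1$ and $m_2$ are flat, each failure is due to one of the increases or agents just counted. An increase accounts for at most two failures, and an agent for at most three. Thus $m_2-m_1-1\le5r\Delta$, and so $m_2-m_1\le6r\Delta$. ◇

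For $0\le j<\lfloor(M-1)/r\rfloor$, say that *window $j$ is hit* if some terminal $u$ satisfies $\lambda_u(jr+r+1)>\lambda_u(jr+1)$. By Lemma 1(2), this happens whenever one of $Nr(r+1)/2$ specified independent draws is positive. So each window is hit with probability at least $1-e^{-pNr^2/2}$.

In each hit window, choose an index $m\in[jr+1,jr+r]$ at which the lag of a terminal increases. Claim 3 gives an interval around it. Take a minimal subfamily of these intervals that covers all chosen indices. No three of its intervals share a point, so the gains of $\lambda_o$ on them sum to at most $2\Lambda$.

An interval with gain $\Delta\geq1$ has length at most $6r\Delta$. It therefore contains at most $6\Delta+2\le8\Delta$ chosen indices. Hence at most $16\Lambda$ windows are hit, and
$$\mathbb E\Lambda\ \ge\ \frac{1-e^{-pNr^2/2}}{16}\left\lfloor\frac{M-1}{r}\right\rfloor.$$
Apply this to the branching weave with $k=\lceil\log(1/p)\rceil$, and to the comb with $r=\lceil p^{-1/3}\rceil+2$. In both cases $pNr^2\ge1/4$, so $\mathbb E\Lambda=\Omega(\ell/r)$ for large $M$. These are the two stated bounds. ∎

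## 6 Conclusion

For schedules in which agents enter only empty vertices, the right response to random breakdowns depends on their duration. Under unit malfunctions, waiting has worst-case overhead of the optimal order. Under power-law breakdowns it can be polynomially too slow. For tail exponents above 8, skipping and rewinding complete every schedule in the worst-case time of agents on disjoint paths, up to a polylogarithmic factor.

Two questions remain. First, the exponent 8 comes from paying the $T^4$ of Lemma 2 at two consecutive time scales, and we have no evidence that it is the true threshold. Does Theorem 2 hold for every $\alpha>2$? Second, each level of our recursion loses a constant factor, and the resulting power of the logarithm is large. Is a constant slowdown possible on all graphs?
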